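# Sharp stability of Brenier potentials under a first moment, and robustness of multivariate L-moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Univariate L-moments are Lipschitz for the Wasserstein distance $W_1$. We study what remains of this property when the quantile function is replaced by the Brenier map issued from the uniform measure on a bounded convex domain of $\mathbb R^d$. If two targets have first moments at most one and $W_1$-distance at most $\varepsilon$, their centered Brenier potentials differ in $L^1$ by $O(\varepsilon\log(1/\varepsilon))$ when $d=2$, and by $O(\varepsilon^{2/3})$ when $d\ge3$. On the cube both orders are attained, and they give the exact modulus of continuity of a coordinate of a third-degree L-moment. We also prove that, in every dimension, an outlier has at most a linear effect on each L-moment issued from this transport. Nothing is assumed of the targets beyond a finite mean.

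**Contents.** 1. Motivations and notations. 2. Stability of the monotone transport. 3. Influence function at a smooth distribution. 4. From smooth to arbitrary distributions. 5. Examples of unstable transports. 6. Some extensions. A. Proof of Proposition 1.

## 1 Motivations and notations

The $r$-th L-moment of a law $\nu$ on the line is $\lambda_r(\nu)=\int_0^1Q_\nu L_r$, where $Q_\nu$ is the quantile function and $L_1=1$, $L_2=2t-1$, $L_3=6t^2-6t+1,\dots$ are the shifted Legendre polynomials [7]. Since $|L_r|\le1$,
$$|\lambda_r(\nu)-\lambda_r(\nu')|\le\int_0^1|Q_\nu-Q_{\nu'}|=W_1(\nu,\nu').\tag{1.1}$$
This inequality contains three of the reasons for using L-moments:

- a finite mean is the only requirement;
- an outlier $x$ in a sample of size $n$ has an effect of order at most $|x|/n$;
- errors on the observations have an effect bounded by their average size.

The first two belong to the properties that Serfling and Xiao [16] ask of a multivariate extension. Decurninge [4] proposed the extension
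$$\lambda_\alpha(\nu)=\int_{[0,1]^d}Q_\nu(t)L_\alpha(t)\,dt,\qquad L_\alpha(t)=\prod_iL_{\alpha_i}(t_i),$$
where $Q_\nu$ transports the uniform measure onto $\nu$. For the monotone transport $Q_\nu=\nabla\varphi_\nu$ of Brenier and McCann [2, 11], he proved that the sample versions are consistent under a finite mean. He lists the linear effect of outliers among his goals, but gives no substitute for (1.1). The difficulty is that moving one observation can deform all the cells of the empirical transport.

After an integration by parts, this becomes a question about the dependence of the potential $\varphi_\nu$ on $\nu$. Following Berman [1], Delalande and Mérigot [5] bounded the $L^2$ distance between potentials by $CW_1^{1/2}$, for targets with bounded support or enough moments. In 2026, potentials were shown to be Lipschitz from $W_2$ to $L^2$, for uniform or log-concave sources, by OpenAI [13], Letrouit and Manole [9] and Ruan [15]. For bounded targets, this again gives the exponent $1/2$ in terms of $W_1$. Sharp exponents for the maps under higher moments were found by Letrouit and Mérigot [10]. Influence functions and limit theorems for transport quantiles are studied in [6, 8].

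We work under the sole hypothesis of [4], a finite mean, and measure potentials in $L^1$. For a uniform source on a bounded convex domain, we obtain the modulus
$$\sigma_2(\varepsilon)=\varepsilon\log(2+1/\varepsilon),\qquad \sigma_d(\varepsilon)=\varepsilon^{2/3}\quad(d\ge3),$$
and we show that it is optimal on the cube. Lipschitz continuity thus fails by exactly one logarithm in the plane, and by the same power in all higher dimensions. The linear effect of outliers survives in every dimension. Our bounds do not imply the $L^2$ estimates above, since our norm is weaker.

The upper bounds come from estimates on an influence function. We use the dual potential as a weight, because it is an explicit solution of the linearized transport equation and grows like $|x|$. With this weight we run Moser's iteration [12] and prove an identity of Bochner–Reilly type [14]. Without the weight, the resulting quadratic estimate is an infinitesimal consequence of the $W_2$ theorem just quoted. In the plane, the Cayley–Hamilton theorem improves it to an exponential estimate.

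We now fix the notation. Throughout, $d\ge2$, $\Omega\subset\mathbb R^d$ is bounded, open and convex, $\mu$ is its uniform probability measure, and $\|\cdot\|_1$ is the norm of $L^1(\mu)$. In the proofs we translate $\Omega$ so that $B(0,r_0)\subset\Omega\subset B(0,R)$. Unless stated otherwise, the positive constants $c,C$ depend only on $d,r_0,R$. Integrals with no specified measure are taken against volume or surface measure. The outer normal is $\mathbf n$, and $(b_1,\dots,b_d)$ is the canonical basis. We write $M(\nu)=\int|x|\,d\nu$, and $\mathcal P_1$ for the set of laws with $M(\nu)<\infty$.

## 2 Stability of the monotone transport

### 2.1 Formulation of the problem and main results

By [11], every law $\nu$ is the image of $\mu$ under an a.e. unique gradient of a convex function, $Q_\nu=\nabla\varphi_\nu$. For $\nu\in\mathcal P_1$ we have $\varphi_\nu\in W^{1,1}(\Omega)$, and we impose $\int\varphi_\nu\,d\mu=0$.

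**Theorem 1** (Modulus of continuity). *Let $M>0$. If $M(\nu)\le M$ and $M(\nu')\le M$, then*
$$\|\varphi_\nu-\varphi_{\nu'}\|_1\le CM\,\sigma_d\big(W_1(\nu,\nu')/M\big).$$

**Theorem 2** (Optimality). *Let $\Omega=(0,1)^d$. For every small enough $\varepsilon>0$, there are finitely supported laws $\nu,\nu'$ on the unit ball such that $W_1(\nu,\nu')\le\varepsilon$ and*
$$\Big|\int_\Omega(2t_1-1)(\varphi_\nu-\varphi_{\nu'})\,dt\Big|\ge c\,\sigma_d(\varepsilon).$$

**Theorem 3** (Outliers). *For $\nu,\nu'\in\mathcal P_1$, put $V(\nu,\nu')=\int(M(\nu)+|x|)\,d|\nu-\nu'|$. Then $\|\varphi_\nu-\varphi_{\nu'}\|_1\le CV(\nu,\nu')$. Moreover, for every Lipschitz function $P$ on $\Omega$,*
$$\Big|\int(Q_\nu-Q_{\nu'})P\,d\mu\Big|\le C\big(\|P\|_\infty+\|\nabla P\|_\infty\big)V(\nu,\nu').$$

Theorems 1 and 3 are proved in Section 4, and Theorem 2 in Section 5.

### 2.2 Consequences for L-moments

**Corollary 1.** *Let $\Omega=(0,1)^d$.*

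1. *For every multi-index $\alpha$, every $\nu\in\mathcal P_1$, $x\in\mathbb R^d$ and $\varepsilon\in[0,1]$,*
$$\big|\lambda_\alpha((1-\varepsilon)\nu+\varepsilon\delta_x)-\lambda_\alpha(\nu)\big|\le C_\alpha\,\varepsilon\,(M(\nu)+|x|).$$
*In a sample $x_1,\dots,x_n$, replacing $x_1$ by $x$ changes the sample L-moment by at most $\frac{C_\alpha}n\big(|x|+|x_1|+\frac1n\sum_j|x_j|\big)$.*

2. *On $\{M(\nu)\le1\}$, the differences $\langle\lambda_{\alpha+2b_i}-\lambda_\alpha,b_i\rangle$ have a $W_1$-modulus of continuity $O(\sigma_d)$. So do the smoothly trimmed L-moments $\int Q_\nu L_\alpha\chi$, where $\chi$ is Lipschitz and vanishes on $\partial\Omega$.*

3. *On the same set, the modulus of $\langle\lambda_{3,1,\dots,1},b_1\rangle$ is exactly of order $\sigma_d(\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* The first item is Theorem 3 with $P=L_\alpha$. For the second, integrate by parts and apply Theorem 1. There is no boundary term, because $L_{j+2}-L_j$ vanishes at $0$ and $1$. In particular,
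$$\langle\lambda_{3,1,\dots,1}(\nu),b_1\rangle=\int x_1\,d\nu-6\int_\Omega(2t_1-1)\varphi_\nu\,dt .$$
The mean is Lipschitz for $W_1$ and $\varepsilon=o(\sigma_d(\varepsilon))$, so Theorems 1 and 2 give the third item. ∎

**Example 1** (Boundary effect). The second item does not extend to all coordinates of all L-moments. On the square, take $\nu=(1-m)\delta_0+m\delta_x$ with $m\le1/2$.

For $x=(0,1/m)$, the cell sent to $x$ is $\{t_2>1-m\}$. For $x=(1,1/m)$, it is $\{t_2>1-m(t_1+\frac12)\}$. The two laws have first moments at most $2$ and are at distance $m$. Yet $\langle\lambda_{2,1},b_2\rangle$ equals $0$ for the first and $1/6$ for the second.

## 3 Influence function at a smooth distribution

### 3.1 Definition

We call the pair $(\Omega,\nu)$ *smooth* if $\Omega$ is $C^\infty$ and uniformly convex, and $\nu$ is carried by a closed ball $\bar B$ on which it has a positive $C^\infty$ density. For such a pair, the theorem of Caffarelli and Urbas [3, 17] states that $\varphi=\varphi_\nu$ belongs to $C^\infty(\bar\Omega)$, that $S=D^2\varphi$ is positive definite on $\bar\Omega$, and that $Q=\nabla\varphi$ is a diffeomorphism from $\bar\Omega$ onto $\bar B$.

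Fix $g\in C^\infty(\bar\Omega)$ with $|g|\le1$ and $\int g=0$. The uniformly elliptic Neumann problem
$$\xi=S^{-1}\nabla h,\qquad \operatorname{div}\xi=g\ \text{ in }\Omega,\qquad \xi\cdot\mathbf n=0\ \text{ on }\partial\Omega\tag{3.1}$$
has a solution $h\in C^\infty(\bar\Omega)$, unique up to a constant. Put $f=h\circ Q^{-1}$. Then
$$\xi=\nabla f\circ Q,\qquad D\xi=(D^2f\circ Q)\,S .$$
Consequently, $S\,D\xi$ is symmetric and $D\xi$ has real eigenvalues.

The following standard linearization shows that $-f$ is the influence function of $\nu\mapsto\int g\varphi_\nu\,d\mu$.

**Lemma 1.** *Let $(\Omega,\nu_t)$, $t\in[0,1]$, be smooth pairs with the same ball and with densities jointly smooth in $(t,x)$. Then*
$$\frac d{dt}\int g\,\varphi_{\nu_t}\,d\mu=-\frac d{ds}\Big|_{s=t}\int f_t\,d\nu_s .$$

*Proof.* Fix $t$; the constants in this proof may depend on it. By (3.1) and Taylor's formula,
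$$\int g(\varphi_s-\varphi_t)\,d\mu=-\int\nabla f_t(Q_t)\cdot(Q_s-Q_t)\,d\mu=-\int f_t\,d(\nu_s-\nu_t)+O\Big(\int|Q_s-Q_t|^2d\mu\Big).$$

Let $\psi_t$ be the Legendre transform of $\varphi_t$. It is uniformly convex on $\bar B$, so at each $u\in\Omega$,
$$\psi_t(Q_s)-\psi_t(Q_t)-u\cdot(Q_s-Q_t)\ge c\,|Q_s-Q_t|^2 .$$
The same expression with $s$ and $t$ exchanged is nonnegative. Adding the two and integrating gives
$$c\int|Q_s-Q_t|^2d\mu\le\int(\psi_t-\psi_s)\,d(\nu_s-\nu_t)\le C|s-t|\,\|\varphi_s-\varphi_t\|_\infty .$$
The potentials are uniformly Lipschitz, so compactness and uniqueness give $\|\varphi_s-\varphi_t\|_\infty\to0$. The remainder is therefore $o(|s-t|)$. ∎

### 3.2 Growth of the influence function

**Proposition 1.** *Let $(\Omega,\nu)$ be smooth and $M\ge M(\nu)$. For a suitable choice of the additive constant, $|f(x)|\le C(M+|x|)$ on $\bar B$.*

The proof is given in the Appendix. We introduce here the objects that it shares with the next subsection.

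Dividing $x$ by $M$ divides $\varphi$ and $h$ by $M$ and leaves $\xi$ unchanged, so we may take $M=1$. By monotonicity, $|Q(v)|\ge|Q(u)|/2$ whenever $v-u$ makes an angle at most $\pi/3$ with $Q(u)$. Hence, for any target in $\mathcal P_1$,
$$|Q(u)|\le CM(\nu)\operatorname{dist}(u,\partial\Omega)^{-d}.\tag{3.2}$$

For $a\in\Omega$, put
$$\omega_a(u)=1+\varphi(a)-\varphi(u)+Q(u)\cdot(u-a).$$
Then $\omega_a\ge1$ and $\nabla\omega_a=S(u-a)$.

**Lemma 2.** *If $M(\nu)\le1$ and $|a|\le r_0/4$, then $c(1+|Q|)\le\omega_a\le C(1+|Q|)$.*

*Proof.* The upper bound follows from $\varphi(a)-\varphi(u)\le Q(a)\cdot(a-u)$ and (3.2). For the lower bound, let $v$ be the point at distance $r_0/4$ from $a$ in the direction of $Q(u)$. Then
$$\omega_a(u)=\omega_v(u)+\varphi(a)-\varphi(v)+\tfrac{r_0}4|Q(u)|\ge\tfrac{r_0}4|Q(u)|-C,$$
and we combine this with $\omega_a\ge1$. ∎

We write $\omega=\omega_0$, so that $\int\omega\le C$, and we define
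$$\zeta=\omega\xi-hu=\omega^2S^{-1}\nabla(h/\omega).$$
Since $\nabla\omega=Su$ and $\nabla h=S\xi$,
$$\operatorname{div}\zeta=\omega g-d\,h\ \text{ in }\Omega,\qquad \zeta\cdot\mathbf n=-h\,u\cdot\mathbf n\ \text{ on }\partial\Omega.\tag{3.3}$$
Note also that $u\cdot\mathbf n\ge r_0$ on $\partial\Omega$.

### 3.3 Gradient of the influence function

**Proposition 2.** *Let $(\Omega,\nu)$ be smooth and $M\ge M(\nu)$. Then*
$$\int(M+|x|)\,|\nabla f|^2\,d\nu\le CM.\tag{3.4}$$
*If $d=2$, then moreover*
$$\int(M+|x|)\,e^{c|\nabla f|}\,d\nu\le CM.\tag{3.5}$$

*Proof.* Take $M=1$. By Proposition 1 and Lemma 2, there is $K\ge1$, depending only on $d,r_0,R$, such that $(1+R)|h|\le K\omega$. Let
$$\Phi(s)=\cosh(\beta s),\qquad\Psi(s)=\int_0^s\Phi,\qquad\chi(u)=\tfrac12(R^2-u_1^2)\ge0 .$$
We take $\beta=0$ to prove (3.4). We take $d=2$ and $0<\beta\le1/K$ to prove (3.5). When no argument is written, $\Phi,\Phi',\Psi$ are evaluated at $\xi_1$.

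Put $N=gI-D\xi$ and consider the vector field
$$Y=\chi\Phi\,N\zeta-u_1\Psi\,\zeta .$$
In its divergence the two terms containing $u_1\Phi\,(D\xi\,\zeta)_1$ cancel, which leaves
$$\operatorname{div}Y=\chi\operatorname{div}(\Phi N\zeta)-u_1\big(\Phi g\zeta_1+\Psi\operatorname{div}\zeta\big)-\Psi\zeta_1 .\tag{3.6}$$

*The interior term.* Because $g=\operatorname{div}\xi$, we have $\operatorname{div}(N\zeta)=\operatorname{tr}(N\,D\zeta)$, where
$$D\zeta=\omega D\xi-hI+\xi(Su)^T-u(S\xi)^T .$$
The matrix $SN$ is symmetric, so the last two terms give opposite contributions to the trace. Thus
$$\operatorname{div}(N\zeta)=\omega\big(g^2-\operatorname{tr}[(D\xi)^2]\big)-(d-1)gh .$$
The eigenvalues of $D\xi$ are real, so this is at most $C\omega$.

If $d=2$, the Cayley–Hamilton theorem gives $D\xi\,N=(\det D\xi)I$, and therefore
$$\operatorname{div}(\Phi N\zeta)=(\det D\xi)\,\big(2\omega\Phi+\Phi'\zeta_1\big)-\Phi gh .$$
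We have $\xi_1\Phi'\ge0$ and $|hu_1\Phi'|\le\omega\Phi$. Hence $2\omega\Phi+\Phi'\zeta_1$ lies between $0$ and $3\omega\Phi(1+|\xi_1|)$. Real eigenvalues also give $\det D\xi\le g^2/4$.

In both cases we have obtained
$$\operatorname{div}(\Phi N\zeta)\le C\omega\Phi\,(1+|\xi_1|).\tag{3.7}$$

*The boundary term.* We claim that $\int_{\partial\Omega}Y\cdot\mathbf n\ge0$. Let $\mathrm{II}\ge0$ be the second fundamental form, and let the subscripts $\mathbf n$ and $\tau$ denote normal and tangential parts. Differentiating $\xi\cdot\mathbf n=0$ along the boundary gives
$$N\zeta\cdot\mathbf n=\zeta_{\mathbf n}\operatorname{div}_{\partial\Omega}\xi+\mathrm{II}(\xi,\zeta_\tau).\tag{3.8}$$

Suppose first that $\beta=0$. Then $Y\cdot\mathbf n=\zeta_{\mathbf n}\operatorname{div}_{\partial\Omega}(\chi\xi)+\chi\,\mathrm{II}(\xi,\zeta_\tau)$. By (3.3),
$$-\xi\cdot\nabla\zeta_{\mathbf n}=u_{\mathbf n}\,\xi\cdot S\xi+h\,\mathrm{II}(\xi,u_\tau).$$
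An integration by parts on $\partial\Omega$ yields
$$\int_{\partial\Omega}Y\cdot\mathbf n=\int_{\partial\Omega}\chi\,\big[u_{\mathbf n}\,\xi\cdot S\xi+\omega\,\mathrm{II}(\xi,\xi)\big]\ge0 .$$

Suppose now that $d=2$. Let $\tau$ be the unit tangent and $\kappa\ge0$ the curvature. With a dot for the derivative in arc length, $\dot\tau=-\kappa\mathbf n$ and $\dot{\mathbf n}=\kappa\tau$. Write $\xi=a\tau$ and
$$\Theta=\int_0^a\Phi(t\tau_1)\,dt,\qquad J=\int_0^at\,\Phi'(t\tau_1)\,dt .$$
These quantities satisfy
$$\Psi=\tau_1\Theta,\qquad\dot\Theta=\Phi\dot a-\kappa\mathbf n_1J,\qquad a\Phi-\Theta=\tau_1J .$$
From (3.8) we get
$$Y\cdot\mathbf n=\zeta_{\mathbf n}\,(\dot\chi\Theta+\chi\dot\Theta)+\chi\kappa\,\big(\mathbf n_1J\zeta_{\mathbf n}+\Phi a\zeta_\tau\big).$$
Here $\zeta_\tau=\omega a-hu_\tau$ and $-\dot\zeta_{\mathbf n}=a\,u_{\mathbf n}\,\tau\cdot S\tau+\kappa hu_\tau$. Integrating by parts and using $u_1=u_\tau\tau_1+u_{\mathbf n}\mathbf n_1$, we find
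$$\int_{\partial\Omega}Y\cdot\mathbf n=\int_{\partial\Omega}\chi\,\big[a\Theta\,u_{\mathbf n}\,\tau\cdot S\tau+\kappa\,(\omega a^2\Phi-hu_1J)\big].$$
This is nonnegative, because $a\Theta\ge0$, $|J|\le\beta a^2\Phi/2$ and $\beta K\le1$. The claim is proved.

*Conclusion.* We integrate (3.6) and use the claim, (3.3), (3.7) and $|\Psi|\le|\xi_1|\Phi$. This gives
$$\int\omega\,\xi_1\Psi\le C_1\int\omega\Phi\,(1+|\xi_1|),\tag{3.9}$$
with $C_1$ independent of $\beta$.

For $\beta=0$, the left side is $\int\omega\xi_1^2$. Since $\int\omega\le C$, we obtain $\int\omega\xi_1^2\le C$.

For $d=2$, fix $\beta$ so small that $\tanh(1)/\beta\ge4C_1$. Then $\xi_1\Psi\ge2C_1\Phi(1+|\xi_1|)$ wherever $|\xi_1|\ge1/\beta$. Absorbing this region into the left side of (3.9) gives $\int\omega\cosh(\beta\xi_1)\le C$.

The same bounds hold for every coordinate of $\xi=\nabla f\circ Q$, and Lemma 2 turns them into (3.4) and (3.5). ∎

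## 4 From smooth to arbitrary distributions

### 4.1 Two ways of moving mass

Mass can be removed and put back elsewhere, at a cost given by Proposition 1. It can also be moved continuously, at a cost given by Proposition 2.

**Proposition 3.** *Let $X,X'$ be random vectors with laws $\nu,\nu'$, whose first moments are at most $M>0$. Put $Z=|X'-X|$ and $\varepsilon=\mathbb EZ$. Then*
$$\|\varphi_\nu-\varphi_{\nu'}\|_1\le C\,\mathbb E\big[(M+|X|+|X'|)\mathbf 1_{X\ne X'}\big].\tag{4.1}$$
*If $Z\le\delta(M+|X|)$ almost surely, with $\delta\le1/2$, then*
$$\|\varphi_\nu-\varphi_{\nu'}\|_1\le C\sqrt{\delta M\varepsilon},\qquad\text{and, when }d=2,\qquad\|\varphi_\nu-\varphi_{\nu'}\|_1\le CM\sigma_2(\varepsilon/M).\tag{4.2}$$

*Proof.* We first reduce to smooth pairs. Suppose that convex domains $\Omega_j$ tend to $\Omega$ in the Hausdorff distance, and that $\nu_j\to\nu$ in $W_1$. By (3.2) and the uniqueness of the monotone transport, the potentials converge locally uniformly, up to additive constants. For a centered function $w$, the quantity $\iint|w(u)-w(v)|\,d\mu\,d\mu$ lies between $\|w\|_1$ and $2\|w\|_1$. By Fatou's lemma, uniform upper bounds therefore pass to the limit.

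We may thus assume that $\Omega$ is smooth and uniformly convex. Replacing $(X,X')$ by $(0,0)$ where $|X|+|X'|$ is large, we may also assume that both vectors are bounded.

Next, add to both the same small independent vector, with a smooth compactly supported density. Then, on an independent event of small probability, replace both by the same uniform point of a ball containing all their values. The hypotheses remain valid with $2M$ in place of $M$, and the right-hand sides increase at most by a constant factor. Lemma 1 now applies to both paths below.

It suffices to bound $\int g(\varphi_\nu-\varphi_{\nu'})\,d\mu$ for $g$ as in Section 3. Along the path $(1-t)\nu+t\nu'$, the derivative in Lemma 1 is $\mathbb E[f_t(X)-f_t(X')]$. Proposition 1 then gives (4.1).

Along the laws of $X_t=(1-t)X+tX'$, the derivative is bounded in absolute value by
$$\mathbb E\big[Z\,|\nabla f_t(X_t)|\big].\tag{4.3}$$
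The hypothesis on $Z$ implies $Z\le2\delta(M+|X_t|)$. By the Cauchy–Schwarz inequality and (3.4), the quantity (4.3) is at most
$$\varepsilon^{1/2}\,\mathbb E\big[Z|\nabla f_t(X_t)|^2\big]^{1/2}\le C\sqrt{\delta M\varepsilon}.$$
When $d=2$ and $\varepsilon>0$, we apply Jensen's inequality under the probability $(Z/\varepsilon)\,\mathbb P$. With (3.5), it bounds (4.3) by
$$\frac\varepsilon c\log\Big(\frac1\varepsilon\,\mathbb E\big[Ze^{c|\nabla f_t(X_t)|}\big]\Big)\le\frac\varepsilon c\log\frac{CM}\varepsilon .$$
This proves (4.2). ∎

### 4.2 Proof of Theorem 1

Let $(X,X')$ be an optimal coupling, so that $\varepsilon=\mathbb EZ=W_1(\nu,\nu')\le2M$. We may assume $\varepsilon>0$. Given $0<\delta\le1/2$, put $X''=X'$ on the event $\{Z\le\delta(M+|X|)\}$ and $X''=X$ elsewhere. Then $\mathbb E|X''|\le2M$.

We apply (4.2) to $(X,X'')$ and (4.1) to $(X'',X')$, with $2M$ in place of $M$. On the event $\{X''\ne X'\}$,
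$$2M+|X''|+|X'|\le2(M+|X|)+Z\le3Z/\delta .$$
The second step therefore costs at most $C\varepsilon/\delta$.

For $d=2$, the choice $\delta=1/2$ gives the result. For $d\ge3$, the total cost is at most $C(\sqrt{\delta M\varepsilon}+\varepsilon/\delta)$, and we choose $\delta=\frac12(\varepsilon/2M)^{1/3}$. ∎

### 4.3 Proof of Theorem 3

Write $V=V(\nu,\nu')$ and $M=\max(M(\nu),M(\nu'))$. Since $M\le M(\nu)+V$, we have $\int(M+|x|)\,d|\nu-\nu'|\le3V$. The first assertion is then (4.1), applied to a coupling that leaves the common part of $\nu$ and $\nu'$ in place.

For the second assertion, we may assume that the supports are bounded. Indeed, sending distant points to $0$ does not increase $V$. The corresponding transports converge almost everywhere, hence in $L^1$ by uniform integrability.

Put $w=\varphi_\nu-\varphi_{\nu'}$. Since $\int P\nabla w=\int_{\partial\Omega}wP\mathbf n-\int w\nabla P$, it remains to show that $\int_{\partial\Omega}|w|\le CV$.

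By Poincaré's inequality, (3.2) and convexity, both potentials are at most $CM$ at the origin and at least $-CM$ everywhere. Subtracting a common constant from them, we can arrange that their Legendre transforms satisfy $0\le\psi,\psi'\le C(M+|x|)$.

Write $Q,Q'$ for the two transports. Young's inequality gives, almost everywhere,
$$(\psi'-\psi)(Q')\le w\le(\psi'-\psi)(Q).$$
With $E=\{\psi'>\psi\}$, this yields $\{Q'\in E\}\subset\{w>0\}\subset\{Q\in E\}$, as in Aleksandrov's lemma used in [11]. Moreover $u\cdot\nabla w=w+\psi(Q)-\psi'(Q')$. Applying the divergence theorem to $w_+u$, we obtain
$$\frac1{|\Omega|}\int_{\partial\Omega}w_+\,u\cdot\mathbf n\le(d+1)\|w\|_1+\int_E\psi\,d\nu-\int_E\psi'\,d\nu'\le(d+1)\|w\|_1+\int\psi\,d|\nu-\nu'|\le CV.$$
Exchanging $\nu$ and $\nu'$ gives the same bound for $w_-$, and $u\cdot\mathbf n\ge r_0$ concludes the proof. ∎

## 5 Examples of unstable transports

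This section proves Theorem 2. After rescaling, we may work on $\Omega=(-1,1)^d$ with targets in the ball of radius $2$. We must bound from below the variation of
$$\Lambda(\varphi)=\int_\Omega u_1\varphi ,$$
which does not depend on the additive constant in $\varphi$. Our potentials are maxima of affine functions, so each is the Brenier potential of the law of its gradient.

### 5.1 Adding one atom

**Lemma 3.** *Let $a_0,\dots,a_d$ be affine functions with affinely independent slopes $y_0,\dots,y_d$. Let $\ell=\sum\beta_ia_i+\eta$, where $\beta_i>0$, $\sum\beta_i=1$ and $\eta>0$, and let $\Delta$ be the simplex $\{\ell\ge\max a_i\}$. Suppose that $\Delta\subset\Omega$, and that a convex function $\varphi$ satisfies $\varphi\ge\max a_i$ on $\Omega$, with equality on $\Delta$. Then replacing $\varphi$ by $\max(\varphi,\ell)$ adds to the law of the gradient the measure*
$$\mu(\Delta)\Big(\delta_x-\sum\beta_i\delta_{y_i}\Big),\qquad x=\sum\beta_iy_i .$$

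*Proof.* The function $(\ell-\varphi)_+$ is supported in $\Delta$, so its gradient has zero integral. The proportions of $\Delta$ on which $\nabla\varphi=y_i$ are therefore barycentric coordinates of $x$. By affine independence they equal the $\beta_i$. ∎

### 5.2 Five atoms in dimension $d\ge3$

It suffices to treat $d=3$, because the same functions can be used in higher dimensions. We place a thin tetrahedral cell between four large cells whose atoms are almost coplanar.

For small $r\in\mathbb R$ and $z\in\mathbb R^2$, let
$$\varphi^{r,z}(u)=\max\big(u_1-\tfrac12+ru_3+z_1,\ \ \tfrac12-u_1+ru_3+z_2,\ \ |u_2|-ru_3\big).$$
The slopes are $(\pm1,0,r)$ and $(0,\pm1,-r)$, and the last two cells have equal volumes. Let $F(r,z)\in\mathbb R^2$ be the volumes of the first two.

In the slice at height $u_3$, put $s_i=z_i+2ru_3$. The areas of the first two cells in this slice are
$$\big(\tfrac12+s_1\big)^2-\tfrac14(s_1+s_2)_+^2\qquad\text{and}\qquad2+2s_2-\tfrac14(s_1+s_2)_+^2 .$$
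Thus $F$ is $C^1$ near the origin. The $z$-gradient of $\Lambda(\varphi^{r,z})$ consists of the integrals of $u_1$ over these two cells, and it is continuous. At $(r,z)=(0,0)$,
$$\partial_zF=2\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad\partial_z\Lambda=2\Big(\frac5{24},-\frac{11}{12}\Big).\tag{5.1}$$

Now let $r>0$ be small. Apply Lemma 3 to $\varphi^{r,0}$ with weights $(\frac14,\frac14,\frac14,\frac14)$ and $\eta=r/10$. The new atom is $0$, and its cell
$$\{|u_1-\tfrac12|\le\eta-ru_3,\ |u_2|\le\eta+ru_3\}$$
lies in $\Omega$ and has volume $m=16\eta^3/(3r)\asymp r^2$. Call the resulting potential $\varphi$ and its target $\nu$.

By (5.1) and the implicit function theorem, there is $z=O(m)$ such that
$$F(r,z)=F(r,0)+(m/8,m/8).$$
The four cells of $\varphi^{r,z}$ meet at a point $p=(\frac12,0,0)+O(r)$.

Apply Lemma 3 to $\varphi^{r,z}$ with weights $(\frac38,\frac38,\frac18,\frac18)$ and height $\eta'=(9/16)^{1/3}\eta$. The new atom is $(0,0,r/2)$. With $v=u-p$, its cell is
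$$\{|v_1|\le\eta'-rv_3/2,\ |v_2|\le\eta'+3rv_3/2\}.$$
This cell lies in $\Omega$ and has volume $256\eta'^3/(27r)=m$. Call the resulting potential $\varphi'$ and its target $\nu'$.

The four large atoms have the same masses under $\nu$ and $\nu'$. The two laws therefore differ only by the displacement of a mass of order $r^2$ over a distance $r/2$, and $W_1(\nu,\nu')\asymp r^3$.

Each application of Lemma 3 changes $\Lambda$ by $O(mr)$. Hence (5.1) gives
$$\Lambda(\varphi')-\Lambda(\varphi)=\Big(\frac5{24}-\frac{11}{24}+o(1)\Big)\frac m8 .$$
Its absolute value is of order $r^2\asymp W_1(\nu,\nu')^{2/3}$. Choosing $r=c\varepsilon^{1/3}$ proves Theorem 2 for $d\ge3$.

### 5.3 A cascade of triangles in dimension two

We build about $n$ triangular cells with comparable lengths and geometrically decreasing widths. When the last atom moves, each of them will make a contribution of the same order and sign to $\Lambda$.

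**The configuration.** Fix a small absolute constant $\theta>0$, and then let $n$ be large. The constants in $O(\theta)$ are absolute; the others may depend on $\theta$, but not on $n$ or $k$. Put
$$r=\theta/2,\qquad A=(1-\theta)/2,\qquad B=\theta/4,\qquad\gamma=1-1/n,$$
and, for $0\le k\le n$,
$$x_k=\big((-r)^k,2^{-k}\big),\qquad\ell_k(u)=x_k\cdot u-\tfrac14(\gamma r)^k .$$
Note that $\frac14\le\gamma^k\le1$. For $k\ge2$ we have $x_k=Ax_{k-1}+Bx_{k-2}$, and so
$$\ell_k=A\ell_{k-1}+B\ell_{k-2}+\eta_k,\qquad\eta_k=\frac{(\gamma r)^k}{2\theta}\,(1+O(\theta)).\tag{5.2}$$

Let $\varphi=\max(0,\ell_0,\dots,\ell_n)$, with target $\nu$. For $k\ge2$, let $\Delta_k$ be the triangle $\{\ell_k\ge\max(0,\ell_{k-1},\ell_{k-2})\}$. Taking $(\ell_{k-1},\ell_{k-2})$ as coordinates shows that its area is
$$m_k=\frac{\eta_k^2}{2AB(1-A-B)\,|\det(x_{k-1},x_{k-2})|}.\tag{5.3}$$

In the coordinates $(U,V)$ defined by $u=\frac14\big((-\gamma)^kU,(\gamma\theta)^kV\big)$,
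$$\ell_{k-i}=\tfrac14(\gamma r)^k\,2^i\,\Big[V-\theta^{-i}\big(\gamma^{-i}-(-1)^iU\big)\Big].\tag{5.4}$$
In these coordinates $\Delta_k$ does not depend on $k$. Hence $m_{k+1}=\gamma^2\theta\,m_k$ and $m_n\asymp\theta^n$. One vertex of $\Delta_k$ is
$$U=1+\frac{\gamma^{-2}-1}{1-\theta^2},\qquad V=1-U<0,$$
and as $n\to\infty$ the other two tend to
$$\Big(-\frac{1-\theta}{1+\theta},\ \frac2{1+\theta}\Big),\qquad\Big(1-\frac{6\theta}{(1+\theta)(2+\theta)},\ \frac{2(2-\theta)}{\theta(1+\theta)}\Big).$$
In particular $\Delta_k\subset[-\frac12,\frac12]^2$, and its centroid has $U=\frac13+O(\theta)$.

For $i\ge3$, the bracket in (5.4) is at most $-1/n$ at each vertex. At the first vertex, this follows from $V<0<U$ and $\gamma^{-4}-U\ge1/n$. At the other two, it follows from $|U|\le1-\theta$ and $V\le5/\theta$. Thus
$$\ell_j\le-\frac{r^n}{16n}\quad\text{on }\Delta_k,\qquad j\le k-3.\tag{5.5}$$

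Lemma 3 therefore applies to the successive insertions of $\ell_2,\dots,\ell_n$. The final cell $C_k\subset\Delta_k$ of the atom $x_k$ has area
$$|C_k|=m_k-Am_{k+1}-Bm_{k+2}\ge(1-\theta)m_k,\tag{5.6}$$
where terms of index larger than $n$ are omitted. It follows that
$$\int_{C_k}u_1=\tfrac1{12}(-\gamma)^k\,m_k\,(1+O(\theta)).\tag{5.7}$$

**The perturbation.** Let $0<s\le r^{3n}$. We move $x_n$ to $x_n+sb_1$ while keeping the areas of $C_2,\dots,C_n$ fixed.

Write $sb_1=\alpha_kx_k+\beta_kx_{k-1}$. Then
$$\alpha_k=\frac{\theta s}{(1+\theta)(-r)^k},\qquad\alpha_{k-1}=A\alpha_k+\beta_k,\qquad\beta_{k-1}=B\alpha_k.\tag{5.8}$$
Keep $\ell'_0=\ell_0$ and $\ell'_1=\ell_1$, and define
$$\ell'_k=A\ell'_{k-1}+B\ell'_{k-2}+\eta'_k\quad(2\le k<n),$$
$$\ell'_n=(A+\alpha_{n-1})\ell'_{n-1}+(B+\beta_{n-1})\ell'_{n-2}+\eta'_n .$$
Using (5.3), choose the heights $\eta'_k>0$ so that the new triangles have areas $m_k+\alpha_km_n$ for $k<n$, and $m_n$ for $k=n$.

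The relative changes of these areas and coefficients are $O(s/r^n)=o(1)$. Hence (5.2), (5.3) and (5.8) give $\eta'_n-\eta_n=O(s)$ and, for $k<n$,
$$m_k(\eta'_k-\eta_k)=\tfrac12\eta_k\alpha_km_n(1+o(1))=\tfrac14(-\gamma)^k\,sm_n\,(1+O(\theta)).$$

For $k<n$, the difference $e_k=\ell'_k-\ell_k$ is a constant. These constants satisfy $e_0=e_1=0$ and $e_k=Ae_{k-1}+Be_{k-2}+\eta'_k-\eta_k$. Since $m_{k+1}\le\theta m_k$, an induction yields
$$m_ke_k=\tfrac14(-\gamma)^k\,sm_n\,(1+O(\theta)),\qquad2\le k<n.\tag{5.9}$$
In particular $|e_k|\le s$.

The linear systems that define the vertices of the triangles have bounded entries and determinants of modulus at least $c(r/2)^n$. So does the system that defines the common zero of $\ell_{n-1}$ and $\ell_{n-2}$. This zero therefore stays in $\Omega$ after the perturbation. The affine function $\ell'_n-\ell_n$ has slope $sb_1$ and is $O(s)$ at the perturbed zero, so it is $O(s)$ on $\Omega$.

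All vertices consequently move by $O(s(2/r)^n)=o(r^n/n)$. By (5.5), Lemma 3 also applies to each insertion in $\varphi'=\max(0,\ell'_0,\dots,\ell'_n)$. Let $\nu'$ be the target of $\varphi'$.

**The two distances.** By the recursion (5.8) and the perturbed version of (5.6), the atoms of index $2,\dots,n$ keep their masses. Since $\varphi'=\varphi$ near $\partial\Omega$, the laws $\nu$ and $\nu'$ have the same mean. The masses of the three affinely independent atoms $0,x_0,x_1$ thus change by $O(sm_n)$, and
$$W_1(\nu,\nu')\le C_2\,sm_n .$$

The second coordinates of distinct slopes differ by at least $2^{-n}$. The cells of $\varphi$ and $\varphi'$ therefore agree outside $O(n^2)$ strips of width $O(2^ns)$, on which $\varphi'-\varphi=O(s)$. Using (5.7) and (5.9),
$$\Lambda(\varphi')-\Lambda(\varphi)=\sum_{k=2}^{n-1}e_k\int_{C_k}u_1+O(sm_n)+O(n^22^ns^2)\ge c\,n\,sm_n$$
for $\theta$ small and $n$ large.

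Given a small $\varepsilon$, take the largest $n$ such that $C_2r^{3n}m_n\ge\varepsilon$, and put $s=\varepsilon/(C_2m_n)$. Then $n\asymp\log(1/\varepsilon)$ and $W_1(\nu,\nu')\le\varepsilon$, while $\Lambda$ varies by at least $c\,\varepsilon\log(1/\varepsilon)$. This completes the proof of Theorem 2. ∎

## 6 Some extensions

The same estimates apply to the distances between $W_1$ and $W_2$.

**Proposition 4.** *Let $1<p\le2$.*

1. *If $d=2$ and $\nu,\nu'$ have finite $p$-th moments, then $\|\varphi_\nu-\varphi_{\nu'}\|_1\le\frac C{p-1}W_p(\nu,\nu')$.*
2. *If $d\ge3$ and $\nu,\nu'$ are supported in the unit ball, then $\|\varphi_\nu-\varphi_{\nu'}\|_1\le CW_p(\nu,\nu')^{2p/(p+2)}$. On the cube this exponent is optimal.*

*Proof.* Take a coupling that is optimal for $W_p$, and put $\varepsilon=W_p(\nu,\nu')$. The approximations in Proposition 3 do not increase $\mathbb EZ^p$.

If $d=2$, then (3.5) gives $\|\nabla f\|_{L^q(\nu)}\le Cq$ for every $q\ge1$. Hölder's inequality in (4.3), with $q=p/(p-1)$, proves the first item.

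In any dimension, (3.4) and (4.3) give the bound $C(\mathbb EZ^2)^{1/2}$. Split the coupling at $Z=\delta$, as in Section 4.2. Using this bound on $\{Z\le\delta\}$ and (4.1) on the complement, the total cost is at most
$$C\big(\varepsilon^{p/2}\delta^{1-p/2}+\varepsilon^p\delta^{-p}\big).$$
We choose $\delta=\varepsilon^{p/(p+2)}$. For optimality, the laws of Section 5.2 satisfy $W_p\le Cr^{1+2/p}$, while their potentials differ by at least $cr^2$ in $L^1$. ∎

**Remark 1.** On the cube in dimension $d\ge3$, the distance $W_2$ in the Lipschitz estimate recalled in Section 1 thus cannot be replaced by any $W_p$ with $p<2$. This remains so if the potential is tested against the single function $2t_1-1$.

## A Proof of Proposition 1

We keep the notation of Section 3.2, with $M=1$, and write $\Gamma(v)=\nabla v\cdot S^{-1}\nabla v$. By Lemma 2, we must show that $|h|\le C\omega$. There are three steps:

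- an $L^1$ bound on $h$;
- a Sobolev inequality with weight $\omega$, uniform in $\nu$;
- Moser's iteration for $h/\omega$.

### A.1 Integrability of $h$

Let $1-\rho$ be the gauge of $\Omega$. The function $\rho$ is concave, vanishes on $\partial\Omega$, and satisfies
$$0\le\rho\le1,\qquad|\nabla\rho|\le1/r_0,\qquad\operatorname{div}(\rho u)=(d+1)\rho-1 .$$
Choose the additive constant in $h$ so that $\int\rho h=0$.

On a segment $[u,v]$ we have $\rho\ge\rho(u)\rho(v)$. Integrating $\nabla h$ along segments therefore gives
$$\int\rho|h|\le C\iint\rho(u)\rho(v)\,|h(u)-h(v)|\,du\,dv\le C\int\rho|\nabla h| .$$
Multiplying the identity for $\operatorname{div}(\rho u)$ by $|h|$ and integrating, we deduce
$$\int|h|\le(d+1)\int\rho|h|+R\int\rho|\nabla h|\le C\int\rho|\nabla h| .$$

Now $|\nabla h|^2\le(\operatorname{tr}S)\,\Gamma(h)$. Moreover,
$$\int\rho\operatorname{tr}S=-\int\nabla\rho\cdot Q\le C,\qquad\int\Gamma(h)=-\int gh\le\int|h| .$$
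The Cauchy–Schwarz inequality gives $(\int|h|)^2\le C\int|h|$, that is,
$$\int|h|\le C.\tag{A.1}$$

### A.2 A weighted Sobolev inequality

**Lemma 4.** *Let $q=1+1/d$. For every Lipschitz function $v$ on $\bar\Omega$,*
$$\|\omega v^2\|_{L^q(\Omega)}\le C\Big(\int_\Omega\omega^2\Gamma(v)+\int_{\partial\Omega}\omega v^2\Big).$$

*Proof.* By approximation we may assume that $v$ is smooth. Fix $u=|u|e_0\in\Omega$, with $e_0$ a unit vector. Let $e$ be a unit vector with $|e-e_0|\le r_0/(8R)$. The point $a=u-(|u|+r_0/8)e$ then satisfies $|a|\le r_0/4$.

Follow the ray $u+se$, $s\ge0$, until it meets $\partial\Omega$ at a point $z$. Along this ray,
$$\frac d{ds}\omega_a=\big(|u|+r_0/8+s\big)\,e\cdot Se\ge c\,e\cdot Se .$$
The weights $\omega_a$ and $\omega$ are comparable by Lemma 2. Hence
$$\omega(u)\le C\omega(z),\qquad\int\frac{e\cdot Se}{\omega^2}\,ds\le\frac C{\omega(u)} .$$

Since $|e\cdot\nabla v|^2\le(e\cdot Se)\,\Gamma(v)$, the Cauchy–Schwarz inequality on the ray gives
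$$\omega(u)v(u)^2\le C\,\omega(z)v(z)^2+C\int\omega^2\Gamma(v)\,ds .$$
We average over the admissible directions $e$, which form a spherical cap of fixed measure:
$$\omega(u)v(u)^2\le C\int_{\partial\Omega}\frac{(\omega v^2)(z)}{|u-z|^{d-1}}\,dz+C\int_\Omega\frac{(\omega^2\Gamma(v))(y)}{|u-y|^{d-1}}\,dy .$$
As $(d-1)q<d$, the kernels are bounded in $L^q(\Omega)$, uniformly in $y$ and $z$. Minkowski's inequality concludes the proof. ∎

### A.3 The iteration

Put $k=h/\omega$, so that $\zeta=\omega^2S^{-1}\nabla k$. For $p\ge1$, let $I_p=\int\omega\max(1,|k|)^p$. Testing (3.3) against $|k|^{p-2}k$, with $p\ge2$, gives
$$(p-1)\int\omega^2|k|^{p-2}\Gamma(k)+\int_{\partial\Omega}\omega|k|^p\,u\cdot\mathbf n=\int\omega\,(d\,k-g)\,|k|^{p-2}k\le(d+1)I_p .$$
Lemma 4, applied to $v=|k|^{p/2}$, then yields $\|\omega|k|^p\|_{L^q}\le CpI_p$. Since $\omega\ge1$ and $\int\omega\le C$, this implies
$$I_{pq}^{1/(pq)}\le(Cp)^{1/p}\,I_p^{1/p}.$$

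We iterate over $p=2q^j$, $j\ge0$. The product of the constants converges, so the finite number $H=\sup\max(1,|k|)$ satisfies
$$H\le CI_2^{1/2}\le C(HI_1)^{1/2}.$$
By (A.1), $H\le CI_1\le C\big(\int\omega+\int|h|\big)\le C$. Thus $|h|\le C\omega$, which proves Proposition 1. ∎
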